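\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage[title]{appendix}

\bibpunct{(}{)}{;}{a}{}{,}

\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\X}{{\bf X}}
\newcommand{\lam}[1]{\widehat{\lambda^{#1}_{\V}}}

\begin{document}

\title{\bf A First-Moment Proof for the Variance Estimator of Real Log Canonical Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The real log canonical threshold of a singular model can be estimated from the posterior variance of the log likelihood at inverse temperature $c/\log n$.
Imai derived the consistency and asymptotic normality of this estimator by formally differentiating Watanabe's expansion of the widely applicable Bayesian information criterion (WBIC), whose proof studies an empirical process on a resolution of singularities.
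In this paper, we prove both properties directly.
The Taylor remainder caused by the sampling noise is dominated by a non-negative variable whose mean can be bounded one parameter at a time, so no empirical process theory is needed.
Resolution of singularities enters only through the continuation of zeta functions, which the definition of the threshold already requires.
The expansion of WBIC follows from the same calculation.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $\X^n=(\X_1,\dots,\X_n)$ be independent observations with a common density $q$. Consider a model $p(x|\theta)$ with a prior $\varphi$ on $\Omega\subset\mathbb{R}^d$, and put
\begin{equation*}
f(x,\theta):=\log\frac{q(x)}{p(x|\theta)},\qquad
K(\theta):=\E f(\X_1,\theta),\qquad
\zeta(z):=\int_\Omega K^z\varphi\,d\theta .
\end{equation*}
If the largest pole of $\zeta$ is $-\lambda$ and has order $\mathfrak m$, then $\lambda$ is the real log canonical threshold and $\mathfrak m$ is its multiplicity. In singular models, $\lambda$ takes the place of $d/2$ in the Bayesian information criterion \citep{Watanabe2009,Drton2017}. We work under the assumptions of \cite{Imai2019}, which are listed in the Appendix.

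Write $\E_\theta^t$ and $\V_\theta^t$ for the mean and variance under the density proportional to $p(\X^n|\theta)^t\varphi(\theta)$. For a constant $c>0$, \cite{Imai2019} proposed the estimator
\begin{equation*}
\lam{1}(\X^n):=t^2\,\V_\theta^t\{\log p(\X^n|\theta)\},\qquad t=c/\log n .
\end{equation*}
The main result of that paper is that this estimator, and its average over independent samples, are consistent and asymptotically normal. The argument is to differentiate in $t$ the expansion
\begin{equation}
\E_\theta^t\{\log p(\X^n|\theta)\}=\log p(\X^n|\theta_0)-t^{-1}\lambda+t^{-1/2}V_n+O_p(1) \label{wbic}
\end{equation}
of \citet[Theorem 4]{Watanabe2013}. Here $\theta_0$ minimizes $K$, and $V_n$ has mean zero and a limit law $N(0,v_M)$. \cite{Takio2025} argue similarly with difference quotients. Neither argument controls the derivative of the $O_p(1)$ term. This matters, since a bounded term such as $\sin(t\log^2n)$ can have a derivative as large as the main term $t^{-2}\lambda$.

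Both arguments also depend on the whole proof of (\ref{wbic}). That proof factorizes $f$ on a resolution of singularities, uses weak convergence and supremum bounds for the resulting empirical process, treats the region away from $\{K=0\}$ separately, and expands random integrals chart by chart. The same route is followed by \citet[Theorem D.50]{Elliott2026}. A probabilistic treatment of the integrals within a chart is given by \cite{Bhattacharya2020}.

Another approach to tempered posteriors is to bound an exponential moment for each fixed $\theta$ and apply Fubini's theorem \citep{Zhang2006,Bhattacharya2019}. \cite{Wang2026} combine such bounds with the real log canonical threshold to obtain upper bounds on the posterior risk. In the regime $t\to0$, $nt\to\infty$, Elliott and Murfet have also proved consistency of estimators of posterior covariances; see the account in \citet[Section 1.1]{Nakamura2026}.

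In this paper, we apply the Fubini argument to a Taylor remainder. This turns a method for upper bounds into one for exact asymptotics, and it replaces all the stochastic steps just listed by one short lemma. The only result beyond textbook analysis and probability that we quote is Hironaka's theorem.

The rest of the paper has four sections. Section \ref{sec:laplace} evaluates two integrals that do not involve the data. Section \ref{sec:est} proves consistency and asymptotic normality. Section \ref{sec:ex} computes the limit variance in an example, and Section \ref{sec:dis} discusses the proof.

\section{Zeta functions and Laplace integrals}
\label{sec:laplace}

Let $\|\cdot\|$ be the norm of $L^2(q)$. There is a constant $B$ such that
\begin{equation}
\|f(\cdot,\theta)-K(\theta)\|^2\le\|f(\cdot,\theta)\|^2\le BK(\theta),\qquad\theta\in\Omega. \label{var}
\end{equation}
Indeed, the second inequality is Assumption (d) where $K\le\epsilon$, and it holds where $K>\epsilon$ because $\|f\|$ is bounded on $\Omega$.

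For $u>0$, define
\begin{equation*}
H:=uK,\qquad Z(u):=\int_\Omega e^{-H}\varphi\,d\theta,\qquad
\langle F\rangle:=\frac1{Z(u)}\int_\Omega Fe^{-H}\varphi\,d\theta ,
\end{equation*}
and write $(\alpha)_j:=\Gamma(\alpha+j)/\Gamma(\alpha)$.

We use the resolution theorem of \cite{Hironaka1964} in the following standard form. There are finitely many analytic charts $\gamma:[0,1]^d\to\Omega$ such that, for every non-negative or integrable $F$,
\begin{equation}
\int_\Omega F\varphi\,d\theta=\sum_\gamma\int_{[0,1]^d}F(\gamma(y))\,y^\tau b(y)\,dy,
\qquad K(\gamma(y))=\rho(y)\,y^\kappa . \label{res}
\end{equation}
In each chart, $\kappa$ and $\tau$ are multi-indices, $\rho>0$ is analytic, and $b\ge0$ is smooth and vanishes near the faces $y_i=1$. This form comes from resolving $K,\varphi_1,\pi_1,\dots,\pi_l$ simultaneously, taking an arbitrarily fine partition of unity, and splitting into orthants; see \citet[Corollary 2.3 and the proofs of Lemma 2.4 and Proposition 2.5]{Lin2017}.

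The next lemma is an instance of the classical Mellin transform method \citep{Atiyah1970,Arnold1988,Watanabe2009,Lin2017}, and we include its proof for completeness. Part (ii) is needed only for asymptotic normality.

\begin{lem}\label{lem_laplace}
The following hold for $j=0,1,2,\dots$ as $u\to\infty$.
\begin{enumerate}
\item[(i)] $Z(u/8)=O\{Z(u)\}$ and $\langle H^j\rangle=(\lambda)_j+O(1/\log u)$.
\item[(ii)] There is a mean-zero function $a\in L^2(q)$, not depending on $j$, such that
\begin{equation*}
\bigl\|\sqrt u\,\langle H^j(f-K)\rangle-(\lambda+\tfrac12)_j\,a\bigr\|=O(1/\log u).
\end{equation*}
\end{enumerate}
\end{lem}

\begin{proof}
Let $h$ be either the constant $1$ or the $L^2(q)$-valued analytic function $f-K$, and put $\zeta_h(z):=\int_\Omega K^zh\varphi\,d\theta$. After $N$ integrations by parts in each variable, the contribution of a chart in (\ref{res}) to $\zeta_h(z)$ is
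\begin{equation*}
\prod_{i=1}^d\prod_{r=1}^N\frac{-1}{\kappa_iz+\tau_i+r}
\int_{[0,1]^d}y^{\kappa z+\tau}(y_1\cdots y_d)^N\,(\partial_1\cdots\partial_d)^N\{\rho^z\,b\,(h\circ\gamma)\}\,dy .
\end{equation*}
Since $N$ is arbitrary, $\zeta_h$ is meromorphic on $\mathbb{C}$. Its poles are negative real numbers, and it grows at most polynomially as $|\mathrm{Im}\,z|\to\infty$ in any vertical strip. For small $\sigma>0$, (\ref{res}) also shows that $K^{-\sigma}\varphi$ is integrable. Mellin inversion of $y^je^{-y}$ therefore gives
\begin{equation*}
\int_\Omega H^je^{-H}h\varphi\,d\theta
=\frac1{2\pi\mathrm i}\int_{\mathrm{Re}\,z=\sigma}\Gamma(z+j)\,u^{-z}\zeta_h(-z)\,dz .
\end{equation*}
The exponential decay of $\Gamma$ allows us to move the line to the right. If $\zeta_h$ has no pole, the integral decays faster than every power of $u$. Otherwise, let $-\alpha$ be the largest pole, with leading term $w(z+\alpha)^{-k}$, and move the line just past $\alpha$. The residue gives
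\begin{equation}
\int_\Omega H^je^{-H}h\varphi\,d\theta=u^{-\alpha}(\log u)^{k-1}\{(\alpha)_j\,w_h+O(1/\log u)\}, \label{mellin}
\end{equation}
where $w_h=\Gamma(\alpha)w/(k-1)!\ne0$. For $h=1$ we have $(\alpha,k)=(\lambda,\mathfrak m)$ by definition, which proves (i).

Now let $h=f-K$. If $\zeta_h$ has no pole, take $a=0$. Otherwise, (\ref{mellin}) gives
\begin{equation*}
\sqrt u\,\langle H^jh\rangle=u^{\lambda+1/2-\alpha}(\log u)^{k-\mathfrak m}\{(\alpha)_j\,w_h/w_1+O(1/\log u)\}.
\end{equation*}
For $j=0$, the left side has norm at most $\langle BH\rangle^{1/2}=O(1)$ by (\ref{var}). Hence the factor in front of the braces is bounded. Either it is identically $1$ and $\alpha=\lambda+1/2$, or it is $O(1/\log u)$. Take $a=w_h/w_1$ in the first case and $a=0$ in the second. As an $L^2(q)$ limit of mean-zero functions, $a$ has mean zero.
\end{proof}

\section{Variance estimator of the real log canonical threshold}
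\label{sec:est}

From now on, $t=c/\log n$ and $u=nt$, so that $1/\log u=O(t)$. Define
\begin{equation*}
H_n:=t\sum_{i=1}^nf(\X_i,\theta),\qquad D:=H_n-H,\qquad
A_j:=\frac1{Z(u)}\int_\Omega H_n^je^{-H_n}\varphi\,d\theta .
\end{equation*}
Since $t\log p(\X^n|\theta)=t\log p(\X^n|\theta_0)-H_n$, we have
\begin{equation}
\E_\theta^t(H_n)=\frac{A_1}{A_0},\qquad
\lam{1}(\X^n)=\frac{A_2}{A_0}-\Bigl(\frac{A_1}{A_0}\Bigr)^2 . \label{ratio}
\end{equation}
For each fixed $\theta$, independence and (\ref{var}) give
\begin{equation}
\E D=0,\qquad \E D^2\le BtH . \label{noise}
\end{equation}

\subsection{Linearization}

By (\ref{noise}), the noise $D$ is small where $H$ is of order one. The following lemma shows that we may expand $A_j$ to first order in $D$ on the whole of $\Omega$.

\begin{lem}\label{lem_linear}
For $j=0,1,2$, with $jH^{j-1}$ read as $0$ when $j=0$,
\begin{equation*}
A_j=\langle H^j\rangle+\langle(jH^{j-1}-H^j)D\rangle+O_p(t).
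\end{equation*}
\end{lem}

\begin{proof}
For a smooth function $g$ on $\mathbb{R}$, consider the Taylor remainder
\begin{equation*}
R_g:=g(H_n)-g(H)-g'(H)D=D^2\int_0^1(1-r)\,g''(H+rD)\,dr .
\end{equation*}
The claim is that $\int_\Omega R_g\varphi\,d\theta=O_p\{tZ(u)\}$ for $g(y)=y^je^{-y}$. Put $G(y):=e^{-y/2}+e^{-2y}$. There is a constant $C$ with $|g''|\le CG''$ on $\mathbb{R}$, so $|R_g|\le CR_G$. Since $\E D=0$, we obtain
\begin{equation}
\E|R_g|\le C\{\E G(H_n)-G(H)\}. \label{gap}
\end{equation}

To bound the right side, let $\psi(y):=e^{-y}-1+y\ge0$ and $0\le r\le1$. We have $\psi(ry)\le r^2y^2/2$ for $y\ge0$, and the power series of $\psi$ gives $\psi(ry)\le r^2\psi(y)$ for $y\le0$. Moreover, $\E\psi(f)\le K$, because $\E e^{-f}\le\int p(x|\theta)dx=1$. With $\beta:=1+B/2$, it follows that
\begin{equation*}
\E e^{-rf}=1-rK+\E\psi(rf)\le\exp(-rK+\beta r^2K).
\end{equation*}
Let $s\in\{1/2,2\}$ and let $n$ be so large that $t\le1/(4\beta)$. Take $r=st$ and raise this bound to the $n$th power. Using $e^x-1\le xe^x$, we get
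\begin{equation*}
\E e^{-sH_n}-e^{-sH}\le e^{-sH}(e^{\beta s^2tH}-1)\le\beta s^2tHe^{-sH/2}\le32\beta t\,e^{-H/8}.
\end{equation*}
By (\ref{gap}), Fubini's theorem and Lemma \ref{lem_laplace}(i),
\begin{equation*}
\E\int_\Omega|R_g|\varphi\,d\theta\le64C\beta t\,Z(u/8)=O\{tZ(u)\}.
\end{equation*}
Markov's inequality completes the proof.
\end{proof}

\subsection{Consistency}

The next three statements correspond to Proposition 1, Corollary 1 and Proposition 2 of \cite{Imai2019}.

\begin{prop}\label{prop_1}
$\lam{1}(\X^n)=\lambda+O_p(1/\sqrt{\log n})$. In particular, $\lam{1}(\X^n)\to\lambda$ in probability.
\end{prop}

\begin{proof}
By (\ref{noise}) and Lemma \ref{lem_laplace}(i),
\begin{equation*}
\E|\langle H^jD\rangle|\le\sqrt{Bt}\,\langle H^{j+1/2}\rangle\le\sqrt{Bt}\,\langle H^{2j+1}\rangle^{1/2}=O(\sqrt t).
\end{equation*}
Hence $A_j=(\lambda)_j+O_p(\sqrt t)$ by Lemma \ref{lem_linear}, and (\ref{ratio}) gives $\lam{1}(\X^n)=\lambda(\lambda+1)-\lambda^2+O_p(\sqrt t)$.
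\end{proof}

For a fixed $m$, let $\lam{m}$ be the average of $\lam{1}$ over $m$ independent samples from $q$, each of size $n$. Applying Proposition \ref{prop_1} to each sample gives the following.

\begin{cor}\label{cor_1}
$\lam{m}\to\lambda$ in probability as $n\to\infty$.
\end{cor}

\subsection{Asymptotic normality}

With the function $a$ of Lemma \ref{lem_laplace}(ii), define
\begin{equation*}
V_n:=-\frac1{2\sqrt n}\sum_{i=1}^na(\X_i),\qquad v_M:=\frac{\|a\|^2}4 .
\end{equation*}
Then $\E V_n=0$, and $V_n\xrightarrow{d}N(0,v_M)$ by the ordinary central limit theorem.

\begin{prop}\label{prop_2}
The expansion (\ref{wbic}) holds with this $V_n$, and
\begin{equation}
\lam{1}(\X^n)=\lambda-\frac{\sqrt t}2\,V_n+O_p(1/\log n). \label{second}
\end{equation}
Consequently,
\begin{equation*}
\sqrt{\log n}\,\bigl(\lam{m}-\lambda\bigr)\xrightarrow{d}N\Bigl(0,\frac{c\,v_M}{4m}\Bigr).
\end{equation*}
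\end{prop}

\begin{proof}
Put $\eta:=-2\sqrt t\,V_n=O_p(\sqrt t)$ and $a_j:=\sqrt u\,\langle H^j(f-K)\rangle\in L^2(q)$. Then
\begin{equation*}
\langle H^jD\rangle=\sqrt{t/n}\,\sum_{i=1}^na_j(\X_i)=(\lambda+\tfrac12)_j\,\eta+O_p(t^{3/2}),
\end{equation*}
because the error has mean zero and variance $t\|a_j-(\lambda+\frac12)_j\,a\|^2=O(t^3)$. Thus, up to errors $O_p(t)$, Lemma \ref{lem_linear} reads
\begin{equation*}
A_0=1-\eta,\qquad A_1=\lambda-(\lambda-\tfrac12)\eta,\qquad A_2=\lambda(\lambda+1)-(\lambda^2-\tfrac14)\eta .
\end{equation*}
Since $\eta^2=O_p(t)$, we obtain
\begin{equation*}
\frac{A_1}{A_0}=\lambda+\frac\eta2+O_p(t),\qquad
\frac{A_2}{A_0}=\lambda(\lambda+1)+(\lambda+\tfrac14)\eta+O_p(t).
\end{equation*}
By (\ref{ratio}), the first equation is (\ref{wbic}), and the two together give $\lam{1}(\X^n)=\lambda+\eta/4+O_p(t)$, which is (\ref{second}). Averaging $m$ independent copies of (\ref{second}) yields the limit law.
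\end{proof}

Any two sequences $V_n$ satisfying (\ref{wbic}) differ by $O_p(\sqrt t)$. Hence (\ref{second}) holds for all of them, and our $v_M$ is the constant that appears in \cite{Imai2019}. The remainder in (\ref{second}) is smaller than the $o_p(1/\sqrt{\log n})$ used there to deduce normality.

\section{Example}
\label{sec:ex}

Let $q=N(0,1)$ and $p(\cdot|\theta)=N(\theta,1)$, with a uniform prior. Then $K=\theta^2/2$ and $f-K=-\theta x$, so $a(x)=-x\lim_{u\to\infty}\sqrt u\,\langle\theta\rangle$.

For $\Omega=[0,1]$, we have $\lambda=1/2$ and $\sqrt u\,\langle\theta\rangle\to\sqrt{2/\pi}$. Thus $v_M=1/(2\pi)$, and the rate in Proposition \ref{prop_1} cannot be improved in general.

For $\Omega=[-1,1]$, we again have $\lambda=1/2$, but $a=0$ by symmetry. Therefore, although \cite{Imai2019} describes $v_M$ as positive, the normal limit must be allowed to be degenerate. This agrees with \citet[Corollary 1]{Watanabe2013}.

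\section{Discussion}
\label{sec:dis}

The proof separates the geometry from the sampling. Lemma \ref{lem_laplace} involves no data. It says that the moments of $H$ approach those of the gamma distribution with shape $\lambda$, whose variance is $\lambda$. Lemma \ref{lem_linear} involves no charts and no regularity in $\theta$. It uses only (\ref{var}), the inequality $\E e^{-f}\le1$, and the bound $Z(u/8)=O\{Z(u)\}$.

The idea of expanding in the noise when $t$ is small goes back to \cite{Watanabe2013}, where the noise is controlled uniformly in the parameter. The simplification here is inequality (\ref{gap}), which makes uniform control unnecessary. As a result, Assumption (c) is needed only with $s=2$ instead of $s\ge6$, and the Gaussian term is a normalized sum of independent copies of a single variable.

\begin{appendices}
\section{Assumptions}

These are the conditions of \cite{Imai2019}, who takes them from Watanabe's theory.

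\medskip
\noindent{\it Assumption (a)}. $\Omega=\{\theta:\pi_1(\theta)\ge0,\dots,\pi_l(\theta)\ge0\}$ is compact, and each $\pi_i$ is analytic.

\noindent{\it Assumption (b)}. $\varphi=\varphi_1\varphi_2$, where $\varphi_1\ge0$ is analytic and $\varphi_2>0$ is smooth.

\noindent{\it Assumption (c)}. For some $s\ge6$, the map $\theta\mapsto f(\cdot,\theta)$ is analytic from a neighborhood of $\Omega$ to $L^s(q)$.

\noindent{\it Assumption (d)}. For some $\epsilon,c_0>0$, we have $K(\theta)\ge c_0\|f(\cdot,\theta)\|^2$ whenever $K(\theta)\le\epsilon$.

\medskip
As is implicit in the definition of $\lambda$, we take it that $K$ does not vanish on an open set and that $\zeta$ has a pole. A pole forces $K$ to have a zero, so $q=p(\cdot|\theta_0)$. The assumptions admit two wider readings, which we now address. Neither is used above.

\medskip
\noindent{\it Less regular priors}. \cite{Imai2019} calls $\varphi_2$ differentiable. We have read this as $C^\infty$, the condition under which \cite{Watanabe2013} states (\ref{wbic}). For consistency, continuity is enough. Replacing $\varphi_2$ by a polynomial within relative error $\delta$ on $\Omega$ changes each integral $\int_\Omega H^je^{-H}\varphi\,d\theta$ by a relative error of at most $\delta$. It also preserves the abscissa of convergence of $\zeta$, which is $-\lambda$ by (\ref{mellin}) and the identity $\Gamma(z)\zeta(-z)=\int_0^\infty u^{z-1}Z(u)\,du$. Since $\delta$ is arbitrary, Lemma \ref{lem_laplace}(i) holds with $o(1)$ in place of $O(1/\log u)$. The proofs of Lemma \ref{lem_linear} and Proposition \ref{prop_1} then give $\lam{1}(\X^n)\to\lambda$ in probability.

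\medskip
\noindent{\it Misspecified models}. \cite{Watanabe2013} allows $q\ne p(\cdot|\theta_0)$, and defines $K$, $\lambda$ and the assumptions through $f=\log\{p(x|\theta_0)/p(x|\theta)\}$. All our statements remain true in that setting. Only the inequality $\E e^{-f}\le1$ in Lemma \ref{lem_linear} is lost, and a short version of Watanabe's factorization replaces it.

Take the charts so small that $(f-K)\circ\gamma=\sum_\nu h_\nu y^\nu$ with $\sum_\nu\|h_\nu\|<\infty$. Each $h_\nu$ has mean zero. By (\ref{var}), the series has norm $O(y^{\kappa/2})$, so $h_\nu=0$ unless $\nu_i\ge\kappa_i/2$ for all $i$. Hence $|D|\le W_n\sqrt{tH}$ for $\varphi$-almost every $\theta$, where
\begin{equation*}
W_n:=\sum_\gamma(\min\rho)^{-1/2}\sum_\nu\Bigl|\frac1{\sqrt n}\sum_{i=1}^nh_\nu(\X_i)\Bigr|
\end{equation*}
has bounded mean. With probability tending to one, $tW_n^2\le1$, and then $H+rD\ge H-\sqrt H\ge(H-1)/2$ for $0\le r\le1$. On this event $|R_g|\le C'tW_n^2He^{-H/4}$ for a constant $C'$. Thus $\int_\Omega|R_g|\varphi\,d\theta=O_p\{tZ(u/8)\}$, and Lemma \ref{lem_linear} follows.

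\end{appendices}

\end{document}
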